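# A Second-Moment Proof for Functional Calibration under Non-Probability Survey Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-probability sample can be reweighted by calibrating all functions in a reproducing kernel Hilbert space against a reference probability sample. Wang, Mao and Kim (2022) showed that the resulting estimator of a population mean has a parametric rate in the size of the reference sample. Their proof uses exponential inequalities for dependent indicators, entropy bounds, chaining and peeling. We prove the same theorem from the Cauchy–Schwarz inequality and a few variance calculations. The reference design enters only through its inclusion probabilities and the signs of its pairwise covariances, and several of the original assumptions turn out to be unnecessary. An extension of the argument gives the limiting distribution when the two samples are drawn independently.

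*Keywords:* Data integration; Effective dimension; Rejective sampling; Reproducing kernel Hilbert space.

## 1 Introduction

Web panels and administrative records supply large samples at little cost, but their units are selected by an unknown mechanism, so unweighted sample means are generally biased (Elliott and Valliant, 2017). A common remedy is to borrow auxiliary information from a smaller probability sample. Chen et al. (2020) used such a sample to fit a parametric propensity model. Wang, Mao and Kim (2022), henceforth WMK, avoided the parametric model by calibrating uniformly over a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 1, states that the weighted mean has error $O_p(n_B^{-1/2})$, where $n_B$ is the size of the reference sample.

Existing analyses of kernel weights follow two routes. The first relies on empirical processes. Wong and Chan (2018) introduced a criterion in which the calibration error is divided by an empirical norm, and studied it through the entropy of a Sobolev ball. To carry that analysis over to rejective sampling, WMK proved a Hoeffding inequality for negatively associated indicators and reworked the chaining argument of van de Geer (2000). They then appealed to a peeling argument and to a case analysis of Wong and Chan (2018). An entropy condition also appears in the recent work of Kim and Wang (2026).

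The second route treats the calibration error as an element of the Hilbert space. Kallus (2020) obtained parametric rates in this way for criteria based on the unit ball of the RKHS. See Hirshberg et al. (2019) and Wang et al. (2023) for analyses of related criteria through eigenvalues. Those criteria have no empirical norm in the denominator, and the corresponding results do not cover the estimator of WMK; see Remark 1.

In this paper, we bring the estimator of WMK within reach of the second route. Our proof differs from theirs in three respects. First, the supremum over the RKHS is handled by one application of the Cauchy–Schwarz inequality, so covering numbers are not needed. Second, only second moments of the sampling indicators are used. Third, smoothness of the function space is replaced by the fact that the covariance operator of a bounded kernel has finite trace. The individual tools are known. Comparison with the true weights is taken from Wong and Chan (2018) and WMK, and the effective-dimension calculation is standard for kernel ridge regression (Zhang, 2005; Caponnetto and De Vito, 2007).

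Section 2 describes the setting and the estimator. Section 3 reduces the problem to a single random variable. Section 4 states the asymptotic results, and Section 5 concludes. Complete proofs are given in the Supplementary Material, where Sections S1–S3 contain everything that remains for the main theorem.

## 2 Motivation

### 2.1 Basic setup

A finite population is generated from
$$
y_i=m(x_i)+\epsilon_i\qquad(i=1,\ldots,N),
$$
where $x_1,\ldots,x_N$ are independent and identically distributed on $[0,1]^d$. The errors are independent of each other and of $X=(x_1,\ldots,x_N)$, with mean zero and variances $\sigma_i^2$. The target is $\bar Y_N=N^{-1}\sum_{i=1}^Ny_i$. Probabilities refer jointly to this model and to the selection of the samples, and $E_X$ denotes expectation given $X$.

We observe $(x_i,y_i)$ on a non-probability sample $A$ of size $n_A$. We also observe $x_i$ and the inclusion probability $\pi_{B,i}$ on a rejective sample $B$ of non-random size $n_B$. Let $\delta_{A,i}$ and $\delta_{B,i}$ be the membership indicators. The indicators of a rejective sample are negatively associated (Bertail and Clémençon, 2016, Theorem 3), which is also the starting point of WMK. We need only the consequence
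$$
\operatorname{cov}(\delta_{B,i},\delta_{B,j}\mid X)\le0\qquad(i\ne j).\tag{2.1}
$$

### 2.2 Uniform calibration

Let $\mathcal H$ be the $d$-fold tensor product of the Sobolev space $W^{l,2}[0,1]$, with reproducing kernel $K$ (Wahba, 1990). This space is separable, and $\kappa^2=\sup_xK(x,x)<\infty$. For $\gamma=(r_i:i\in A)$ and $u\in\mathcal H$, put $w_i(\gamma)=1+(N/n_A-1)r_i$ and
$$
S(\gamma,u)=\Big\{\frac1N\sum_{i\in A}w_i(\gamma)u(x_i)-\frac1N\sum_{i\in B}\pi_{B,i}^{-1}u(x_i)\Big\}^2,
$$
$$
\|u\|_2^2=\frac{\sum_{i=1}^N(\delta_{A,i}+\delta_{B,i})u(x_i)^2}{n_A+n_B},\qquad
Q_A(\gamma)=1+\frac1{n_A}\sum_{i\in A}r_i(\log r_i-1).
$$
For constants $0<\xi_1\le\xi_2$ and non-random tuning parameters $\lambda_1,\lambda_2>0$, the weights of WMK are $\hat w_i=w_i(\hat\gamma)$, where
$$
\hat\gamma\in\operatorname*{arg\,min}_{\xi_1\le r_i\le\xi_2}\{F(\gamma)-\lambda_2Q_A(\gamma)\},\qquad
F(\gamma)=\sup_{\|u\|_2>0}\frac{S(\gamma,u)-\lambda_1\|u\|_{\mathcal H}^2}{\|u\|_2^2}.\tag{2.2}
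$$
The weights are functions of $(X,A,B)$, and the estimator is $\hat Y_N=N^{-1}\sum_{i\in A}\hat w_iy_i$. Since $n_A+n_B\le2N$,
$$
\frac1{2N}\sum_{i\in A\cup B}u(x_i)^2\le\|u\|_2^2\le\kappa^2\|u\|_{\mathcal H}^2.\tag{2.3}
$$
These inequalities, and hence our proofs, remain valid if units in $A\cap B$ are counted only once in $\|u\|_2$.

### 2.3 Assumptions

We keep the numbering of WMK. Three conditions concern the non-probability sample.

- **A1.** Given the population, $\delta_{A,1},\ldots,\delta_{A,N}$ are independent.
- **A2.** Given the population, unit $i$ enters $A$ with probability $\pi_A(x_i)$.
- **A3.** For some constants, $0<C_{A,1}\le\pi_A(x)\le C_{A,2}<1$ for all $x$.

Let $\pi_1=E\{\pi_A(x_1)\}$. The density ratio $r^\star$ of unselected to selected units is determined by
$$
\pi_A(x)^{-1}=1+(\pi_1^{-1}-1)r^\star(x).\tag{2.4}
$$
By A3, it is bounded away from zero and infinity. As in WMK, $[\xi_1,\xi_2]$ is chosen to contain its range, so $\gamma^\star=(r^\star(x_i):i\in A)$ is feasible in (2.2).

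## 3 Proposed method of proof

For $\rho>0$, define
$$
\|u\|_{2,\rho}^2=\|u\|_2^2+\rho\|u\|_{\mathcal H}^2,\qquad
R(\rho)=\sup_{u\ne0}\frac{S(\gamma^\star,u)}{\|u\|_{2,\rho}^2}.
$$
The number $\rho$ plays no part in the estimator, and we are free to choose it.

Suppose that $R(\rho)\le\lambda_1/\rho$. Then $S(\gamma^\star,u)-\lambda_1\|u\|_{\mathcal H}^2\le(\lambda_1/\rho)\|u\|_2^2$ for every $u$, so $F(\gamma^\star)\le\lambda_1/\rho$. On the feasible set, $Q_A$ varies by at most $C_Q=2\max_{\xi_1\le r\le\xi_2}|r(\log r-1)|$. Optimality of $\hat\gamma$ therefore gives $F(\hat\gamma)\le\lambda_1/\rho+C_Q\lambda_2$. We have shown that
$$
R(\rho)\le\frac{\lambda_1}\rho\quad\Longrightarrow\quad
S(\hat\gamma,u)\le\lambda_1\|u\|_{\mathcal H}^2+\Big(\frac{\lambda_1}\rho+C_Q\lambda_2\Big)\|u\|_2^2\quad\text{for all }u\in\mathcal H.\tag{3.1}
$$
Functions with $\|u\|_2=0$ are included because $S(\hat\gamma,u)=0$ for them. It remains to choose $\rho$ so that the event on the left has high probability.

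**Remark 1.** A variance calculation on the unit ball of $\mathcal H$ gives $S(\gamma^\star,u)\le V_0\|u\|_{\mathcal H}^2$ with $V_0=O_p(n_B^{-1})$. This is not enough for (2.2). When $\lambda_1\asymp n_B^{-1}$, the probability of $V_0>\lambda_1$ need not vanish, and the excess is divided by $\|u\|_2^2$, which may be arbitrarily small. With $R(\rho)$, the coefficient of $\|u\|_{\mathcal H}^2$ becomes $\rho R(\rho)$. We show that a small fixed $\rho$ makes this coefficient an arbitrarily small multiple of $n_B^{-1}$ with high probability.

## 4 Asymptotic theory

Limits are taken as $N\to\infty$. The letter $C$ denotes constants that do not depend on $N$, $\rho$ or $t$. The remaining conditions of WMK are the following.

- **A4.** $m\in\mathcal H$ and $d<2l$.
- **A5.** The variances $\sigma_i^2$ are bounded away from zero and infinity, and $E|\epsilon_i|^{2+\delta}$ is uniformly bounded for some $\delta>0$. The errors are independent of the selection of $B$.
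- **A6.** $N^{-1}\sum_{i=1}^N(\delta_{B,i}\pi_{B,i}^{-1}-1)y_i=O_p(n_B^{-1/2})$.
- **A7.** For some positive constants, $C_{B,1}\le N\pi_{B,i}/n_B\le C_{B,2}$ for all $i$. Also, $n_B=o(N)$ and $N^{1/2}=o(n_B)$.
- **A8.** $\|r^\star\|_{\mathcal H}$ is bounded.

As in the proof of Theorem 1 of WMK, A2 and A5 are understood to make the errors independent of $(X,A,B)$.

Write $\phi_i=K(x_i,\cdot)$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the operator $T=E(\delta_{A,1}\,\phi_1\otimes\phi_1)$; see Section S1. Its effective dimension is $D(\rho)=\sum_j\mu_j/(\mu_j+\rho)$. Since $\sum_j\mu_j\le\kappa^2$, dominated convergence gives
$$
\rho D(\rho)\le\sum_j\min(\mu_j,\rho)\to0\qquad(\rho\downarrow0).\tag{4.1}
$$

**Lemma 1.** *Under A1–A3 and the bounds on $\pi_{B,i}$ in A7, for all $0<\rho\le1$ and $t>0$,*
$$
P\{n_BR(\rho)>t\}\le\frac{C\{1+D(\rho)\}}t+\frac C{N\rho^2}.
$$

Lemma 1 is proved in Section S2. It takes the place of the exponential inequality in Lemma 1 of WMK. Although its tail is only polynomial, together with (3.1) and (4.1) it yields their main theorem.

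**Theorem 1** (WMK, Theorem 1). *Under A1–A8, if $\lambda_1\asymp n_B^{-1}$ and $\lambda_2\asymp n_B^{-1}$, then*
$$
\hat Y_N-\bar Y_N=N^{-1}\sum_{i=1}^N(\delta_{A,i}\hat w_i-1)y_i=O_p(n_B^{-1/2}).
$$

The proof is in Section S3. It does not use A6, A8, the restriction $d<2l$, the moments of order $2+\delta$, or the two growth conditions in A7. It applies to any separable RKHS with a bounded measurable kernel, and to any design of size $n_B$ satisfying (2.1) and the bounds in A7. The two samples may be dependent.

For the limiting distribution, $\rho$ must tend to zero with $N$, so we need a quantitative version of (4.1). Put $\alpha=d/(2l)<1$.

**Lemma 2.** *Under A1–A4 and A7, for all $0<\rho\le1$ and $t>0$,*
$$
P\{n_BR(\rho)>t\}\le\frac{C\rho^{-\alpha}}t+\frac C{N\rho^2}.
$$
*If $A$ and $B$ are independent given $X$, the last term can be replaced by $C/N$.*

Section S4 contains the proof, which again uses only second moments. No lower bound on the density of the auxiliaries is required.

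**Theorem 2** (WMK, Theorem 2). *Assume A1–A8, and let $A$ and $B$ be independent given $X$. Let $\hat m$ be an estimator such that $h=\hat m-m\in\mathcal H$ satisfies $\|h\|_{\mathcal H}=O_p(1)$ and $\|h\|_2=o_p(1)$. Suppose that*
$$
\lambda_1=o(n_B^{-1}),\qquad\lambda_2\|h\|_2^2=o_p(n_B^{-1}),\qquad\lambda_1^{-1}\|h\|_2^{2(2l-d)/d}=o_p(n_B).
$$
*With $e_i=\delta_{A,i}\hat w_i-\delta_{B,i}\pi_{B,i}^{-1}$ and $B_N^2=\sum_{i=1}^Ne_i^2\sigma_i^2$,*
$$
B_N^{-1}\sum_{i=1}^Ne_i\{y_i-\hat m(x_i)\}\to N(0,1)
$$
*in distribution, and $B_N\asymp Nn_B^{-1/2}$ with probability tending to one. Independence of the samples can be dropped if $n_B\lambda_1N^{(1-\alpha)/2}\to\infty$.*

Theorem 2 is proved in Section S5.

**Remark 2.** This statement differs from the printed Theorem 2 of WMK in two ways. First, the order $N^2n_B^{-1/2}$ given there for $B_N$ is a misprint; their supplement has the order stated here. Second, we make explicit that the randomization producing $B$ is independent of $A$. This is the usual understanding of a reference survey, but WMK do not list it. We make no claim for dependent samples when the last condition of Theorem 2 fails. Neither point affects Theorem 1.

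## 5 Concluding remarks

The parametric rate of uniform calibration follows from one deterministic implication, (3.1), and one second-moment bound, Lemma 1. The penalty $Q_A$ enters only through its boundedness, so the conclusions also hold for a quadratic penalty on the $r_i$ over the same feasible set. Sobolev smoothness is used only for the limiting distribution. We have not reproved the exponential tail in Lemma 1 of WMK, since neither theorem requires it. It would be useful to know whether an equally short argument works without the upper bound $\xi_2$.

---

# Supplementary Material

## S1 Brief introduction to covariance operators

All inner products are those of $\mathcal H$, so $u(x_i)=\langle\phi_i,u\rangle$ and $\|\phi_i\|_{\mathcal H}\le\kappa$. The operator $v\otimes v$ maps $u$ to $\langle v,u\rangle v$. Its trace and its Hilbert–Schmidt norm both equal $\|v\|_{\mathcal H}^2$. Hence $T$ is positive semidefinite with trace at most $\kappa^2$.

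The empirical version $\hat T=N^{-1}\sum_{i=1}^N\delta_{A,i}\,\phi_i\otimes\phi_i$ satisfies $\langle u,\hat Tu\rangle=N^{-1}\sum_{i\in A}u(x_i)^2$. It is an average of independent and identically distributed operators with mean $T$, so
$$
E\|\hat T-T\|_{\rm op}^2\le E\|\hat T-T\|_{\rm HS}^2\le\kappa^4/N.\tag{S1.1}
$$

## S2 Proof of Lemma 1

Put $a_i=\delta_{A,i}/\pi_A(x_i)-1$ and $b_i=\delta_{B,i}/\pi_{B,i}-1$. Both have mean zero given $X$.

**Lemma S1.** *If $v_1,\ldots,v_N$ lie in a separable Hilbert space and are fixed given $X$, then*
$$
E_X\Big\|\sum_ia_iv_i\Big\|^2+E_X\Big\|\sum_ib_iv_i\Big\|^2\le\frac{CN}{n_B}\sum_i\|v_i\|^2.
$$

*Proof.* By expansion in an orthonormal basis, it suffices to treat real $v_i$. If all $v_i\ge0$, the cross terms are nonpositive by A1 and (2.1). The bound then follows from $E_Xa_i^2\le C_{A,1}^{-1}$ and $E_Xb_i^2\le N/(C_{B,1}n_B)$. In general, split the $v_i$ by sign, as WMK do for their Hoeffding inequality. This costs a factor of two. $\square$

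*Proof of Lemma 1.* We first replace $N/n_A$ by $\pi_1^{-1}$. Define
$$
Z=\frac1N\sum_{i=1}^N(a_i-b_i)\phi_i,\qquad R_0(\rho)=\sup_{u\ne0}\frac{\langle Z,u\rangle^2}{\|u\|_{2,\rho}^2},\qquad\Delta=\frac N{n_A}-\frac1{\pi_1}.
$$
By (2.4), $S(\gamma^\star,u)=\{\langle Z,u\rangle+\Delta N^{-1}\sum_{i\in A}r^\star(x_i)u(x_i)\}^2$. Thus (2.3) gives $R(\rho)\le2R_0(\rho)+4\xi_2^2\Delta^2$.

Let $\Omega_N=\{n_A\ge\pi_1N/2\}$. On this event, $|\Delta|\le2\pi_1^{-2}|n_A/N-\pi_1|$. Since $n_A$ is binomial with parameters $N$ and $\pi_1$, both $P(\Omega_N^c)$ and $E(\Delta^2;\Omega_N)$ are at most $C/N$. By Markov's inequality and $n_B\le N$,
$$
P\{n_BR(\rho)>t\}\le P\{n_BR_0(\rho)>t/4\}+C/t+C/N.\tag{S2.1}
$$

Now let $G=T+\rho I$ and $V=\|G^{-1/2}Z\|_{\mathcal H}^2$. Lemma S1 with $v_i=G^{-1/2}\phi_i$, followed by A3, gives
$$
n_BEV\le CE\|G^{-1/2}\phi_1\|_{\mathcal H}^2\le CE\big(\delta_{A,1}\|G^{-1/2}\phi_1\|_{\mathcal H}^2\big)=C\operatorname{tr}(G^{-1}T)=CD(\rho).
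$$
By (S1.1), $\|\hat T-T\|_{\rm op}\le\rho$ except with probability at most $\kappa^4/(N\rho^2)$. When this bound holds, the Cauchy–Schwarz inequality and (2.3) give, for all $u$,
$$
\langle Z,u\rangle^2\le V\langle u,Gu\rangle\le V\big\{\langle u,\hat Tu\rangle+2\rho\|u\|_{\mathcal H}^2\big\}\le2V\|u\|_{2,\rho}^2.
$$
That is, $R_0(\rho)\le2V$. Markov's inequality for $V$ and (S2.1) finish the proof. $\square$

## S3 Proof of Theorem 1

Choose $c>0$ with $n_B\lambda_1\ge c$ for large $N$. For fixed $\rho\in(0,1]$, Lemma 1 with $t=c/\rho$ gives
$$
\limsup_{N\to\infty}P\{R(\rho)>\lambda_1/\rho\}\le Cc^{-1}\rho\{1+D(\rho)\}.
$$
By (4.1), the right side is arbitrarily small for a suitable fixed $\rho$. Outside the event on the left, (3.1) and (2.3) bound $n_BS(\hat\gamma,m)$ by a constant that depends on $\rho$ but not on $N$. Hence $S(\hat\gamma,m)=O_p(n_B^{-1})$.

Next, write
$$
\hat Y_N-\bar Y_N=\frac1N\sum_{i=1}^N(\delta_{A,i}\hat w_i-\delta_{B,i}\pi_{B,i}^{-1})m(x_i)+\frac1N\sum_{i=1}^Nb_im(x_i)+\frac1N\sum_{i=1}^N(\delta_{A,i}\hat w_i-1)\epsilon_i.
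$$
The square of the first term is $S(\hat\gamma,m)$. The second term has second moment $O(n_B^{-1})$ by Lemma S1, because $m$ is bounded. On $\Omega_N$, whose probability tends to one,
$$
1\le\hat w_i\le1+2\xi_2/\pi_1\qquad(i\in A).\tag{S3.1}
$$
On that event, the third term has mean zero and variance at most $C/N$ given $(X,A,B)$. All three terms are therefore $O_p(n_B^{-1/2})$. $\square$

## S4 Proof of Lemma 2

We begin with an eigenvalue bound, obtained by the classical device of piecewise polynomial approximation (Birman and Solomyak, 1967).

**Lemma S2.** *Let $\nu$ be a measure on $[0,1]^d$ of mass at most one, and let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\int K(x,\cdot)\otimes K(x,\cdot)\,d\nu(x)$. If $\alpha<1$, then $\sum_j\log(1+\theta_j/\rho)\le C\rho^{-\alpha}$ for all $\rho>0$, with $C$ independent of $\nu$.*

*Proof.* Let $K_s$ be the kernel of $W^{l,2}[0,1]$, and fix an integer $k\ge1$. Let $\mathcal V_k$ be the span of the representers of the $kl$ bounded functionals $f\mapsto f^{(q)}(j/k)$, where $0\le q<l$ and $0\le j<k$. For $z\in[j/k,(j+1)/k]$, the Taylor remainder of $f$ about $j/k$ satisfies
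$$
\Big|\int_{j/k}^z\frac{(z-s)^{l-1}}{(l-1)!}f^{(l)}(s)\,ds\Big|\le k^{1/2-l}\|f^{(l)}\|_{L^2}.
$$
Thus $K_s(z,\cdot)$ is within distance $Ck^{1/2-l}$ of $\mathcal V_k$. Project the $d$ factors of $K(x,\cdot)$ onto $\mathcal V_k$ one at a time. This shows that $K(x,\cdot)$ is within distance $Ck^{1/2-l}$ of $\mathcal V_k^{\otimes d}$, a space of dimension at most $p=(kl)^d$.

Let $\Pi$ be the orthogonal projection onto that space. A projection of rank at most $p$ captures at most $\theta_1+\cdots+\theta_p$ of the trace, so
$$
p\,\theta_{2p}\le\sum_{j>p}\theta_j\le\int\|(I-\Pi)K(x,\cdot)\|_{\mathcal H}^2\,d\nu(x)\le Ck^{1-2l}.
$$
Since $p\ge k$, we get $\theta_{2(kl)^d}\le Ck^{-2l}$ for every $k$. Monotonicity and $\theta_1\le\kappa^2$ then give $\theta_j\le Cj^{-1/\alpha}$ for every $j$. Consequently,
$$
\sum_j\log(1+\theta_j/\rho)\le\int_0^\infty\log(1+Cs^{-1/\alpha}/\rho)\,ds=\rho^{-\alpha}\int_0^\infty\log(1+Cs^{-1/\alpha})\,ds.
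$$
The last integral is finite because $\alpha<1$. $\square$

*Proof of Lemma 2.* Since $s/(1+s)\le\log(1+s)$, Lemma S2 applied to $T$ gives $D(\rho)\le C\rho^{-\alpha}$. The first assertion now follows from Lemma 1.

For the second assertion, by (S2.1) it suffices to show that $E_XR_0(\rho)\le C\rho^{-\alpha}/n_B$. We reveal $A$ one unit at a time and use a determinant as a potential. This device comes from stochastic regression and online learning (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011; Cohen et al., 2016). Define
$$
G_i=N\rho I+\sum_{j\le i}\delta_{A,j}\,\phi_j\otimes\phi_j,\qquad|v|_i^2=\langle v,G_i^{-1}v\rangle,\qquad s_i=|\phi_i|_{i-1}^2,
$$
and put $\chi_i=1\{s_i\le1\}$ and $L=\sum_{i=1}^N\min(s_i,1)$. The norms $|\cdot|_i$ decrease with $i$. Given $X$, the quantities $G_{i-1}$, $s_i$ and $\chi_i$ depend only on $\delta_{A,1},\ldots,\delta_{A,i-1}$.

On the span of $\phi_1,\ldots,\phi_N$, the rank-one determinant formula reads $\det G_i=(1+\delta_{A,i}s_i)\det G_{i-1}$. Using $\min(s,1)\le2\log(1+s)$ and applying Lemma S2 to $\hat T$, we obtain
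$$
C_{A,1}E_XL\le E_X\sum_i\delta_{A,i}\min(s_i,1)\le2E_X\log\det(I+\hat T/\rho)\le C\rho^{-\alpha}.\tag{S4.1}
$$

Set $M_i=\sum_{j\le i}\chi_ja_j\phi_j$, $U=\sum_i\chi_ib_i\phi_i$ and $W=\sum_i(1-\chi_i)(a_i-b_i)^2$. Because $a_i-b_i=0$ outside $A\cup B$,
$$
N\langle Z,u\rangle=\langle M_N,u\rangle-\langle U,u\rangle+\sum_{i\in A\cup B}(1-\chi_i)(a_i-b_i)u(x_i).
$$
By (2.3), both $\langle u,G_Nu\rangle$ and $\sum_{i\in A\cup B}u(x_i)^2$ are at most $2N\|u\|_{2,\rho}^2$. The Cauchy–Schwarz inequality, applied to each of the three terms, gives
$$
R_0(\rho)\le6N^{-1}\big(|M_N|_N^2+|U|_N^2+W\big).\tag{S4.2}
$$

The variable $a_i$ is bounded and has mean zero given $X$ and the earlier indicators. Hence
$$
E_X|M_i|_i^2\le E_X|M_i|_{i-1}^2=E_X|M_{i-1}|_{i-1}^2+E_X(\chi_ia_i^2s_i),
$$
and summing over $i$ gives $E_X|M_N|_N^2\le CE_XL$.

By independence of the samples, conditioning on $A$ does not change the law of $B$ given $X$. Lemma S1 with $v_i=\chi_iG_N^{-1/2}\phi_i$, together with $E\{(a_i-b_i)^2\mid X,A\}\le CN/n_B$, yields
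$$
E\big(|U|_N^2+W\mid X,A\big)\le\frac{CN}{n_B}\sum_i\big\{\chi_i|\phi_i|_N^2+(1-\chi_i)\big\}\le\frac{CN}{n_B}L,
$$
where the last step uses $|\phi_i|_N^2\le s_i$. Substituting these two bounds in (S4.2) and using (S4.1), we get $E_XR_0(\rho)\le C\rho^{-\alpha}/n_B$. $\square$

## S5 Proof of Theorem 2

We have $\sum_ie_i\{y_i-\hat m(x_i)\}=\sum_ie_i\epsilon_i-\sum_ie_ih(x_i)$, and we treat the two sums in turn.

On $\Omega_N$, (S3.1) gives $|e_i|\le C$ for $i\notin B$. Since $N/n_B\to\infty$, (S3.1) and A7 also give $|e_i|\asymp N/n_B$ uniformly over $i\in B$ for large $N$. By A5, it follows that $B_N^2\asymp N^2/n_B$ on $\Omega_N$, and that
$$
B_N^{-2-\delta}\sum_i|e_i|^{2+\delta}E|\epsilon_i|^{2+\delta}\le C\big(\max_i|e_i|/B_N\big)^\delta\le Cn_B^{-\delta/2}\to0.
$$
This bound is non-random, so Lyapunov's theorem applies along every sequence of values of $(X,A,B)$ in $\Omega_N$. The conditional distribution function of $B_N^{-1}\sum_ie_i\epsilon_i$ therefore converges to the standard normal one, uniformly over those values. Since $P(\Omega_N)\to1$, the convergence also holds unconditionally.

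The square of the second sum is $N^2S(\hat\gamma,h)$, so it remains to prove that $n_BS(\hat\gamma,h)=o_p(1)$. Let $\tau=n_B\lambda_1$, which tends to zero. Fix $\eta>0$ and take $\rho=(\eta\tau)^{1/(1-\alpha)}$. Lemma 2 with $t=\tau/\rho$ gives
$$
P\{R(\rho)>\lambda_1/\rho\}\le C\rho^{1-\alpha}/\tau+o(1)=C\eta+o(1).
$$
For independent samples, this is the second assertion of the lemma. Otherwise it follows from the first, because $\tau N^{(1-\alpha)/2}\to\infty$ implies $N\rho^2\to\infty$.

Inequality (3.1) holds for all $u$ simultaneously, so it applies to the random function $h$. Outside the event above,
$$
n_BS(\hat\gamma,h)\le\tau\|h\|_{\mathcal H}^2+\eta^{-1/(1-\alpha)}\Big\{\tau^{-1}\|h\|_2^{2(1-\alpha)/\alpha}\Big\}^{\alpha/(1-\alpha)}+C_Qn_B\lambda_2\|h\|_2^2.
$$
Since $2(1-\alpha)/\alpha=2(2l-d)/d$, each term is $o_p(1)$ by hypothesis. As $\eta$ is arbitrary, $n_BS(\hat\gamma,h)=o_p(1)$. Slutsky's theorem completes the proof. $\square$
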